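\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{How Many Moments Reveal the Number of Firms?\\ Thresholds for Models with Variable-size Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common policy function of competitors' unnormalized moments links markets of different sizes only if the moments do not themselves reveal the size. This paper finds how many moments can be used if every policy function that is accurate with $n+1$ competitors is to remain accurate with $n$, as $n\to\infty$. States are i.i.d., with a density bounded above and away from zero on a convex body in $\R^I$, and all moments up to a given degree are used.

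The answer depends on where the state is set to zero. If the origin lies outside the state space, the critical degree is asymptotic to an explicit multiple of $\log n$. If the state space is $[0,1]^I$, the necessary and sufficient condition is that there be $O(\sqrt n)$ moments. If the origin is an interior point, the critical number of moments is of order $n$. For scalar states with a continuous density and an interior origin, there is a sharp transition at $c^*n$ moments, where $c^*$ solves a problem in logarithmic potential theory. For the uniform law on $[-a,b]$, $c^*=2\sqrt{ab}/(a+b)$. The largest possible value, $c^*=1$, is attained exactly when states are measured from a minimizer of $x\mapsto E\log|X-x|$.
\end{abstract}

\section{Introduction}

Two-step estimators of dynamic games \citep{bbl} are usually applied to markets with different numbers of firms. \citet{fuk} showed that a continuous symmetric function of a variable number of states can be written as one function of their unnormalized moments, without using the number of firms as an argument. He assumes either (a) that states are bounded away from zero, or (b) that a firm with state zero is equivalent to an absent firm. Exactness requires a degree equal to the largest number of competitors, and he suggests truncating at a lower degree in practice. He uses the result to support a common policy function across market sizes, including for merger simulation.

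Adding moments has a cost that the representation does not show. Once the moments reveal the number of firms, a ``common'' function is just a list of unrelated functions, one for each market size. Its fit in markets of one size then says nothing about another size. How far can the degree be raised before this happens?

This paper answers the question for i.i.d.\ states with a density bounded above and away from zero on a convex body $\Omega\subset\R^I$. Let $K$ be the degree and $\kappa$ the number of moments. The table shows when accuracy with $n+1$ competitors implies accuracy with $n$, for all bounded functions of the moments, as $n\to\infty$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Position of the origin & Accuracy transfers & Size is revealed\\
\hline
Outside $\Omega$ & $K\le(1-\epsilon)\frac{\log n}{2\log\rho}$ & $K\ge(1+\epsilon)\frac{\log n}{2\log\rho}$\\
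Corner of $\Omega=[0,1]^I$ & $\kappa=O(\sqrt n)$ & $\kappa/\sqrt n\to\infty$\\
Interior of $\Omega$ & $\kappa\le c_0n$ & $\kappa>In$\\
Interior, $I=1$, continuous density & $K\le(c^*-\epsilon)n$ & $K\ge(c^*+\epsilon)n$\\
\hline
\end{tabular}
\end{center}

\noindent The constants $\rho>1$, $c_0>0$ and $c^*\in(0,1]$ are described in Section \ref{sec:main}.

The first two rows correspond to conditions (a) and (b). They limit what the common representation can deliver. The last two rows show that the limit can be raised considerably by letting states take both signs. With scalar states and the right origin, any fixed fraction below one of the moments needed for exact representation can be used. No choice of origin allows all of them.

Section \ref{sec:lit} reviews related work. Section \ref{sec:main} states the results, Section \ref{sec:app} interprets them for estimation, mergers and entry, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

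\section{Literature}\label{sec:lit}

First, this paper belongs to the literature on sum representations of symmetric functions \citep{zaheer,wag}. The closest work is \citet{fuk}. He observes that the variable-size representation of \citet{wag} sends different sizes to disjoint sets, and proposes polynomial moments as a simpler alternative. Our results determine when polynomial moments also separate the sizes. Other work bounds the number of aggregates needed to represent or approximate all symmetric functions \citep{amir,syed}, or studies generalization across input sizes \citep{tw}. To my knowledge, the thresholds at which the laws of the moments for two adjacent sizes separate have not been determined before.

Second, the thresholds have relatives in approximation theory. For $I=1$, the scale $K\asymp\sqrt n$ is also the scale of equal-weight quadrature, a fact that goes back to Bernstein; see \citet{gp}. The constrained energy problem behind $c^*$ is due to \citet{rak} and \citet{ds}, and Rakhmanov solved it for the uniform law. \citet{kuij} used it to describe which eigenvalues the Lanczos method finds. We show that it also gives the boundary between contiguity and singularity for the moments of a random sample.

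Finally, the question resembles rigidity and tolerance of point processes \citep{ghosh}, with moments in place of the configuration outside a window. Our proofs use a known device for total variation bounds: split off a smooth component of each observation and integrate by parts \citep[e.g.,][]{bc}. The main work is to construct small movements of the firms in a random market that exactly offset an additional firm near the origin.

\section{Thresholds for moments with variable-size variables}\label{sec:main}

Throughout, $I$ is fixed and $\Omega\subset\R^I$ is compact and convex with nonempty interior. The states $X_1,X_2,\dots$ are i.i.d.\ with law $\mu$ on $\Omega$, whose density $f$ is bounded above and away from zero on $\Omega$.

Let $\eta(x)=\eta_{I,K}(x)$ list the monomials of degrees $1,\dots,K$. There are $\kappa(I,K)=\binom{K+I}{I}-1$ of them. Given degrees $K=K_n$, write $\kappa_n=\kappa(I,K_n)$ and compare
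\[
S_n=\sum_{i=1}^{n}\eta_{I,K_n}(X_i)\qquad\text{with}\qquad S_{n+1}=\sum_{i=1}^{n+1}\eta_{I,K_n}(X_i).
\]
Both sums use the same degree. Let $\tv\in[0,1]$ be the total variation distance between the laws of two random vectors.

\begin{defn}
The degrees $(K_n)$ are \emph{transferable} if, for all Borel functions $g_n,\tilde g_n:\R^{\kappa_n}\to[0,1]$,
\[
E|g_n(S_{n+1})-\tilde g_n(S_{n+1})|\to0\quad\text{implies}\quad E|g_n(S_n)-\tilde g_n(S_n)|\to0 .
\]
They are \emph{revealing} if $\tv(S_n,S_{n+1})\to1$.
\end{defn}

Transferability is contiguity in the sense of Le Cam: $\Pr(S_{n+1}\in A_n)\to0$ implies $\Pr(S_n\in A_n)\to0$. Lowering the degrees preserves it. Degrees that are revealing along a subsequence are not transferable.

We start with states bounded away from zero. Define
\[
\chi_K=\max\{q(0)^2:\ \deg q\le K,\ Eq(X_1)=0,\ Eq(X_1)^2=1\},
\]
and let $\Phi$ be the standard normal distribution function.

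\begin{prop}\label{p:out}
Suppose $0\notin\Omega$. Let $R=\max\{r:\Omega\cap r\Omega\neq\emptyset\}$ and $\rho=(\sqrt R+1)/(\sqrt R-1)$. For every sequence of degrees,
\[
\tv(S_n,S_{n+1})=2\Phi\Big(\tfrac12\sqrt{\chi_{K_n}/n}\Big)-1+o(1),
\]
and the degrees are transferable if and only if $\chi_{K_n}=O(n)$. In particular, they are transferable if $2K_n\log\rho\le\log n-2I\log\log n$ for large $n$, and revealing if $2K_n\log\rho-\log n\to\infty$.
\end{prop}

For a box $\prod_k[a_k,b_k]$ with all $a_k>0$, $R=\min_kb_k/a_k$.

\begin{rem}\label{r:det}
Under the same hypothesis there is also a bound for every fixed $n$. Let $T_K$ be the Chebyshev polynomial and $T=T_K\big(\frac{R+1}{R-1}\big)$. By \eqref{e:cheb} below, some $q$ of degree at most $K$ has $|q|\le1$ on $\Omega$ and $q(0)=T$. With $m$ competitors, $\sum_i(T-q(x_i))$ is a linear function of the moments and lies in $[m(T-1),m(T+1)]$. Hence all sizes up to $n+1$ have disjoint sets of moments if $2n+1<T$. For $\Omega=[1,2]$, $T_3(3)=99$, so three moments determine the number of competitors among all markets with at most 49.
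\end{rem}

Next, let firms be arbitrarily small.

\begin{prop}\label{p:corner}
Suppose $\Omega=[0,1]^I$. The degrees are transferable if and only if $\kappa_n=O(\sqrt n)$. They are revealing if $\kappa_n/\sqrt n\to\infty$.
\end{prop}

An interior origin achieves the largest possible order.

\begin{prop}\label{p:in}
(a) Suppose $0$ is an interior point of $\Omega$. There is $c_0>0$, depending on $\mu$, such that the degrees are transferable whenever $\kappa_n\le c_0n$ for large $n$.

(b) For any position of the origin and any $n$, $\kappa_n>In$ implies $\tv(S_n,S_{n+1})=1$.
\end{prop}

Part (b) covers the degree $K=n+1$ of the exact representation. For scalar states the gap between (a) and (b) can be closed. For a measure $\nu$ with $0\le\nu\le\mu$, let $\phi_\nu(x)=\int\log|x-s|\,d\nu(s)$, and define
\[
c^*=\sup\Big\{\nu(\Omega):\ 0\le\nu\le\mu,\ \ \phi_\nu(0)=\min_{x\in\R}\phi_\nu(x)\Big\}.
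\]
Thus $c^*$ is the largest share of the population whose average log distance is minimized at the origin.

\begin{prop}\label{p:sharp}
Suppose $I=1$, $\Omega=[-a,b]$ with $a,b>0$, and $f$ is continuous on $\Omega$.

(a) The degrees are transferable if $\limsup K_n/n<c^*$.

(b) They are revealing if $\liminf K_n/n>c^*$.

(c) We have $0<c^*\le1$, and $c^*=1$ if and only if $0$ minimizes $\phi_\mu$. The function $\phi_\mu$ attains its minimum in the interior of $\Omega$, so some translation of the states achieves $c^*=1$.

(d) If $\mu$ is uniform, then $c^*=2\sqrt{ab}/(a+b)$.
\end{prop}

\begin{example}\label{ex}
(Product quality) Let quality be uniform on an interval of length 10. The critical degree depends on how the interval is labeled:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcccc}
\hline
State space & $[10,20]$ & $[0,10]$ & $[-1,9]$ & $[-5,5]$\\
Critical degree & about $0.28\log n$ & order $\sqrt n$ & $\sim0.6\,n$ & $\sim n$\\
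\hline
\end{tabular}
\end{center}
For a known number of firms, the four sets of moments carry the same information.
\end{example}

\section{Game-theoretic Applications}\label{sec:app}

\subsection{Two-step policy function estimation}

Hold a firm's own state fixed, and let $g$ be its probability of investing as a function of competitors' moments. Suppose the degrees are revealing. Then some sets $A_n$ contain $S_n$ and exclude $S_{n+1}$ with probability tending to one. Any two policies $g_n$ and $g_n'$, one for each size, are reproduced by the single function $g_n1_{A_n}+g_n'1_{A_n^c}$. Continuous functions are dense in $L^1$, so requiring continuity changes nothing. Asymptotically, a common policy function is then no restriction at all.

With transferable degrees, the restriction has content: the policy in the larger markets determines the policy in the smaller ones. The results do not say that the restriction is true in a given industry. By Example \ref{ex}, its content depends on the origin. A change of variables that enforces condition (a) of \citet{fuk} is harmless for representation, but it matters for pooling.

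\subsection{Merger}

Estimated policies are used to simulate mergers \citep{benkard}. Suppose a policy has been fitted where a firm has $n+1$ competitors, and two of these merge. Let the merged firm's state be independent of the other $n-1$ states, with a fixed law that is absolutely continuous with respect to $\mu$. The post-merger profile then has a uniformly integrable density with respect to $\mu^{\otimes n}$, so events of vanishing probability under $\mu^{\otimes n}$ also have vanishing probability after the merger.

With transferable degrees, an accurate approximation to a common policy function therefore stays accurate. With revealing degrees, two functions can have the same limiting fit before the merger and predict investment probabilities of zero and one after it. A prediction must then rest on data from markets of the post-merger size, or on further restrictions such as a parametric form.

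\subsection{Entry}

Entry requires the comparison in the opposite direction. Well below the thresholds, both directions are covered.

\begin{cor}\label{c:entry}
We have $\tv(S_n,S_{n+1})\to0$ in each of these cases: $0\notin\Omega$ and $\chi_{K_n}=o(n)$; $\Omega=[0,1]^I$ and $\kappa_n=o(\sqrt n)$; $0$ is interior to $\Omega$ and $\kappa_n=o(n)$.
\end{cor}

\section{Conclusions}\label{sec:con}

For i.i.d.\ states with a density bounded above and below, the position of the origin determines how many moments a common policy function can use while still linking adjacent market sizes. The exact constant for an interior origin remains open when $I\ge2$. So does the case of dependent states, such as those generated by a stationary equilibrium.

\appendix
\section{Proof}

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $K$.

\subsection{Preliminaries}

Let $p=(p_1,\dots,p_\kappa)$ be an orthonormal basis in $L^2(\mu)$ of the mean-zero polynomials of degree at most $K$. Then $\chi_K=|p(0)|^2$. Put $\Sigma_m=\sum_{i\le m}p(X_i)$. The entries of $p-p(0)$ and of $\eta$ are bases of the same space. Hence a single invertible affine map sends
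\begin{equation}\label{e:aff}
S_n\mapsto\Sigma_n+p(0),\qquad S_{n+1}\mapsto\Sigma_{n+1}.
\end{equation}

\begin{lem}\label{l:test}
If $\chi_K>0$, then $\tv(S_n,S_{n+1})\ge1-4(2n+1)/\chi_K$.
\end{lem}
\begin{proof}
Project \eqref{e:aff} on $p(0)/|p(0)|$. The means are $\sqrt{\chi_K}$ and $0$, and the variances are $n$ and $n+1$. Apply Chebyshev's inequality at the midpoint.
\end{proof}

To prove transferability we \emph{mark} some firms. Fix a probability density $\beta$ that is the square of a smooth function supported in the unit cube. It has finite Fisher information. For a box $\Gamma$, called a cell, let $\beta_\Gamma$ be $\beta$ rescaled to $\Gamma$.

Suppose a nonnegative mixture of the densities $\beta_\Gamma$ lies below $f$. Then each state can be drawn in two steps. The firm first receives a label, which is either a cell or ``unmarked.'' Its state is then drawn from $\beta_\Gamma$, or from the normalized remainder of $f$. Given the labels, the states are independent.

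Condition on the labels. Write $x=(x_i)$ for the marked states, $\beta_i$ for their densities, and $\nabla_i$ for the gradient in $x_i$. For $C^1$ vector fields $v_i(x)$ and a smooth function $G$ of the states, integration by parts gives
\begin{equation}\label{e:ibp}
E\sum_iv_i\cdot\nabla_iG=-E[G\sigma],\qquad\sigma=\sum_i\big(\operatorname{div}_iv_i+v_i\cdot\nabla\log\beta_i(x_i)\big).
\end{equation}
In particular, $E\sigma=0$.

Multiplying all states by a constant acts on $\eta$ by an invertible linear map, so we may change units freely.

\begin{lem}\label{l:move}
Suppose $0\in\Omega$, and multiply the states by a factor $\tau_n\asymp n^{1/I}$. Suppose that for each $\epsilon>0$ there is $C_\epsilon$ such that, for large $n$, some marking has the following property. With probability at least $1-\epsilon$ over the labels, there are $C^1$ weights $\lambda_i(x,y)$, defined for $x$ in the product of the assigned cells and $y\in\tau_n\Omega$ with $|y|\le1$, such that for each such $y$
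\begin{gather}
\sum_i\lambda_i(x,y)q(x_i)=q(y)\quad\text{whenever }\deg q<K_n,\label{e:rep}\\
E\Big[\sum_i\big(|\nabla_i\lambda_i|+|\lambda_i|\,|\nabla\log\beta_i(x_i)|\big)\ \Big|\ \text{labels}\Big]\le C_\epsilon.\label{e:cost}
\end{gather}
Then the degrees are transferable.
\end{lem}
\begin{proof}
Let $g$ be smooth with values in $[0,1]$, and put $G_t=g(S_n+\eta(ty))$ for $0\le t\le1$. The derivatives of $\eta$ have degree below $K_n$. So \eqref{e:rep} gives $\partial_tG_t=\sum_iv_i\cdot\nabla_iG_t$ with $v_i=\lambda_i(x,ty)\,y$. Apply \eqref{e:ibp} and \eqref{e:cost}, integrate over $t$, and average over the labels. This yields
\begin{equation}\label{e:shift}
\tv(S_n,S_n+\eta(y))\le\epsilon+C_\epsilon|y|.
\end{equation}
Fix $r\in(0,1]$ with $C_\epsilon r\le\epsilon$. Let $Y$ be an independent state conditioned on $|Y|\le r$. Let $N$ count the indices $i\le n+1$ with $|X_i|\le r$. By convexity of $\Omega$ and the choice of $\tau_n$, $EN$ is bounded away from zero. By exchangeability,
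\begin{equation}\label{e:palm}
\Pr(S_n+\eta(Y)\in A)=E[1_A(S_{n+1})N]/EN.
\end{equation}
By Cauchy--Schwarz, the right side is at most $\big((1+1/EN)\Pr(S_{n+1}\in A)\big)^{1/2}$. Hence $\Pr(S_{n+1}\in A_n)\to0$ implies $\limsup\Pr(S_n\in A_n)\le2\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{p:out}}

We use two published inequalities. Write $\|q\|_\Omega=\max_\Omega|q|$.
\begin{itemize}
\item On a convex body, $\|\nabla q\|_\Omega\le C_\Omega K^2\|q\|_\Omega$ whenever $\deg q\le K$ \citep{wil}.
\item A sum of $m$ i.i.d.\ centered vectors in $\R^\kappa$, each of norm at most $B$, can be coupled with a centered Gaussian vector of the same covariance so that their $L^2$ distance is at most $5\sqrt\kappa B(1+\log m)$ \citep{zhai}.
\end{itemize}

\emph{Step 1: growth of $\chi_K$.} With $T=T_K\big(\frac{R+1}{R-1}\big)=\frac12(\rho^K+\rho^{-K})$, we have the classical identity
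\begin{equation}\label{e:cheb}
\max\{|q(0)|:\ \deg q\le K,\ \|q\|_\Omega\le1\}=T.
\end{equation}
For the upper bound, restrict $q$ to the line containing a segment $[x,Rx]\subset\Omega$ and use the extremal property of $T_K$. For the lower bound, let $r>R$. Separating $\Omega$ from $r\Omega$ gives a linear form $\ell$ with $\max_\Omega\ell<r\min_\Omega\ell$. This forces $\min_\Omega\ell>0$, so we may assume $\ell(\Omega)\subset[1,r]$. Take $q=T_K\big(\frac{r+1-2\ell}{r-1}\big)$ and let $r\downarrow R$.

By Wilhelmsen's inequality, $|q|\ge\frac12\|q\|_\Omega$ on the part of $\Omega$ within $cK^{-2}$ of a maximizer. By convexity this part has volume at least $cK^{-2I}$. Thus $\|q\|_\Omega^2\le CK^{2I}Eq(X_1)^2$. Since $1+\chi_K=\max_q q(0)^2/Eq(X_1)^2$,
\begin{equation}\label{e:chi}
T^2\le1+\chi_K\le CK^{2I}T^2.
\end{equation}
For $K\ge\log n/\log\rho$, both sides of the claimed formula tend to one, by \eqref{e:chi} and Lemma \ref{l:test}. So assume $K\le\log n/\log\rho$. Below, $\Theta$ denotes quantities bounded by a fixed power of $\log n$. These include $\kappa$ and the suprema on $\Omega$ of $p$ and its first two derivatives.

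\emph{Step 2: smoothness.} Use as cells the cubes of a grid of mesh $c'K^{-2}$ that lie in $\Omega$. For small $c'$, every ball of radius $cK^{-2}$ centered in $\Omega$ contains a cell. A \emph{block} consists of one marked firm from each cell. Let $D(x)$ be the Jacobian of $\sum_ip(x_i)$, where the sum is over a block.

For a unit vector $\xi$, the polynomial $q=\xi\cdot p$ has mean zero and variance one, so $\|\nabla q\|_\Omega\ge1/\operatorname{diam}\Omega$. Wilhelmsen's inequality, applied to a directional derivative, shows that $|\nabla q|\ge c$ throughout some cell. Hence the eigenvalues of $DD^\top$ are at least $c$. For $u\in\R^\kappa$, the field $v=D^\top(DD^\top)^{-1}u$ satisfies $Dv=u$. It and its first derivatives are bounded by $\Theta|u|$, so $E\sigma^2\le\Theta|u|^2$ in \eqref{e:ibp}.

Each cell can be given label probability at least $1/\Theta$. With probability $1-o(1)$, the first $n'=\lfloor n/2\rfloor$ firms then contain $m\ge n/\Theta$ disjoint blocks. Use the field $v/m$ on each. Their contributions to $\sigma$ are independent and centered, so $E|\sigma|\le\Theta|u|/\sqrt n$. Applying \eqref{e:ibp} to $g(\Sigma_{n'}+tu)$ gives, uniformly in $u$,
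\begin{equation}\label{e:smooth}
\tv(\Sigma_{n'},\Sigma_{n'}+u)\le\Theta|u|/\sqrt n+o(1).
\end{equation}

\emph{Step 3: Gaussian comparison.} By Zhai's inequality, each of $\Sigma_{n'}$ and $\Sigma_n-\Sigma_{n'}$ can be coupled with its Gaussian counterpart at expected distance $\Theta$. Take the two couplings to be independent. By \eqref{e:smooth}, replacing the second summand of $\Sigma_n$ by its counterpart changes the law by $o(1)$ in total variation. That Gaussian counterpart satisfies \eqref{e:smooth} as well, so we may then replace the first summand.

Hence $\tv(\Sigma_n,Z)\to0$ for $Z\sim N(0,n\,\mathrm{Id})$. Since $|p(X_{n+1})|\le\Theta$, also $\tv(\Sigma_{n+1},Z)\to0$. By \eqref{e:aff}, it remains to compare $Z+p(0)$ with $Z$. Their distance is $2\Phi(\frac12\sqrt{\chi_K/n})-1$. Their likelihood ratio has second moment $e^{\chi_K/n}$, which gives contiguity when $\chi_K=O(n)$. Otherwise Lemma \ref{l:test} shows that a subsequence is revealing. The last assertion of the proposition follows from \eqref{e:chi}. \qed

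\subsection{Proof of Proposition \ref{p:corner}}

The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has squared value $2j+1$ at zero. Taking products of those of degree at most $K/I$ gives $1+\chi_K\ge cK^{2I}\ge c\kappa^2$. Lemma \ref{l:test} now proves necessity and the last assertion.

For sufficiency, choose integers $M\asymp n^{1/(2I)}$ with $M\ge K_n$. We verify Lemma \ref{l:move} with $\tau_n=2M^2$. In these units $n$ times the density is bounded below.

\emph{Step 1: nodes on a line.} Fix a large integer $L$, and take $n$ so large that $M>2L$. We use the $M+1$ nodes $u^2$ with
\[
u\in\mathcal N=\{L+1,L+2,\dots,M\}\cup\{L+\tfrac12,L+\tfrac32,\dots,2L+\tfrac12\}.
\]
They avoid the corner, where the sample may have no firms. Let $P(x)=\prod_{u\in\mathcal N}(x-u^2)$ and $w_u=|P'(u^2)/P(0)|$. We claim that
\begin{equation}\label{e:w}
w_u\ge c_L>0\qquad\text{for all $u\in\mathcal N$ and all $M$.}
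\end{equation}
Let $P_0(x)=\prod_{j=1}^M(x-j^2)$. The rational function $P/P_0$ depends only on $L$ and has modulus at least $c_Lj^2$ at $j^2$, for integers $j>L$. Moreover,
\[
|P_0'(j^2)|=\frac{(M-j)!\,(M+j)!}{2j^2}\ge\frac{|P_0(0)|}{2j^2}.
\]
This proves \eqref{e:w} for the integers. For each of the $L+1$ half-integers $u$, $P/P_0$ has a simple zero at $u^2$, and the product formula for the sine gives $|P_0(u^2)/P_0(0)|\ge1/(\pi u)$. So \eqref{e:w} holds there too.

Let $\ell(x)=(\ell_u(x))_u$ be the vector of Lagrange polynomials, and use the norm $\|a\|=\sum_uw_u|a_u|$. We have
\begin{equation}\label{e:lag}
w_v|\ell_v(x)|=\frac{|P(x)|}{|P(0)|\,|x-v^2|}.
\end{equation}
Hence $\|\ell(y)\|\le\sum_v(v^2-1)^{-1}\le C$ for $0\le y\le1$.

Put $h_u=\sum_{v\ne u}|u^2-v^2|^{-1}$. Then $h_u\le C\log(2u)/u$ with an absolute constant. For complex $x$ with $|x-u^2|\le1/(2h_u)$, the product defining $\ell_u$ gives $|\ell_u(x)|\le e^{1/2}$. Also $|x-v^2|\ge\frac12|u^2-v^2|$ for $v\neq u$. By \eqref{e:lag},
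\[
\|\ell(x)\|=w_u|\ell_u(x)|\Big(1+\sum_{v\ne u}\frac{|x-u^2|}{|x-v^2|}\Big)\le4w_u.
\]
Let $\Gamma_u=[u^2,u^2+\sqrt u]$. These intervals are disjoint, and $\sqrt u\,h_u\le\delta_L$, where $\delta_L\to0$ as $L\to\infty$. Writing $e_u$ for the coordinate vectors, Cauchy's estimate gives, for large $L$ and $x\in\Gamma_u$,
\begin{equation}\label{e:near}
\|\ell'(x)\|\le16h_uw_u,\qquad\|\ell(x)-e_u\|\le16\delta_Lw_u.
\end{equation}

\emph{Step 2: weights.} Use the cells $\Gamma_{\mathbf u}=\prod_k\Gamma_{u_k}$ for $\mathbf u\in\mathcal N^I$, with label probabilities $c|\Gamma_{\mathbf u}|/n$. The probability that some cell has no marked firm is at most $\sum_{\mathbf u}\exp(-c\prod_k\sqrt{u_k})$. This is below $\epsilon$ for large $L$, uniformly in $M$. Select the first marked firm of each cell, with state $x_{\mathbf u}$, and give all other firms weight zero.

For $z\in\R^I$, let $\boldsymbol\ell(z)=\bigotimes_k\ell(z_k)$, and use the weighted $\ell^1$ norm with weights $w_{\mathbf u}=\prod_kw_{u_k}$. Let $A$ be the matrix with columns $\boldsymbol\ell(x_{\mathbf u})$. By \eqref{e:near}, $\|A-\mathrm{Id}\|\le(1+16\delta_L)^I-1\le\frac12$ for large $L$. Define $\lambda=A^{-1}\boldsymbol\ell(y)$. The entries of $\boldsymbol\ell$ span the polynomials of degree at most $M$ in each variable, so \eqref{e:rep} holds. Since $\|\lambda\|\le C$, \eqref{e:w} gives $\sum_{\mathbf u}|\lambda_{\mathbf u}|\le C_L$.

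Let $\partial$ be the derivative in the $k$th coordinate of $x_{\mathbf u}$. Then $\partial\lambda=-\lambda_{\mathbf u}A^{-1}\partial\boldsymbol\ell(x_{\mathbf u})$, and so $|\partial\lambda_{\mathbf u}|\le Ch_{u_k}|\lambda_{\mathbf u}|$. In particular, $|\lambda_{\mathbf u}|$ changes by at most a constant factor as $x_{\mathbf u}$ ranges over its cell. All sides of the cells exceed one, so $E|\nabla\log\beta_{\mathbf u}(x_{\mathbf u})|\le C$. Integrating first over $x_{\mathbf u}$ bounds the $\mathbf u$th term of \eqref{e:cost} by $CE|\lambda_{\mathbf u}|$. Summing proves \eqref{e:cost}. \qed

\subsection{Proof of Proposition \ref{p:in}}

\textbf{Proof of (b).} Any $\kappa>In$ polynomials in $In$ variables are algebraically dependent. Choose a nonzero polynomial $G$ of least degree such that $G(S_n)$ vanishes identically in the states. Suppose $G(S_{n+1})$ also vanishes identically. For each $x$, the polynomial $G(\cdot+\eta(x))-G$ has lower degree and vanishes at every value of $S_n$, so it is zero. The vectors $\eta(x)$ span $\R^\kappa$, so $G$ is constant, a contradiction. Thus $G(S_{n+1})\ne0$ almost surely, whereas $G(S_n)=0$.

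\medskip
\noindent\textbf{Proof of (a).} We use two more published results.
\begin{itemize}
\item If $B\subset\R^I$ is a convex body, $B'\subset B$ has positive volume and $\deg\pi\le D$, then $\sup_B|\pi|\le(4I|B|/|B'|)^D\sup_{B'}|\pi|$ \citep{bg}. Hence $|\pi|\ge(8I)^{-D}\sup_B|\pi|$ on at least half of $B$.
\item The sets $\{h\ge0\}$, with $h$ in a $d$-dimensional space of polynomials, have VC dimension at most $d$. So $m\ge\max(d,16)$ i.i.d.\ points meet all such sets of probability at least $\frac12$, except with probability at most $2(2em/d)^d2^{-m/4}$ \citep{behw}.
\end{itemize}

It suffices to treat $K=\lfloor c_1n^{1/I}\rfloor$ for some small $c_1>0$. Take $\tau_n$ to be a constant multiple of $K$ such that $\tau_n\Omega$ contains the ball $B(0,6K)$. For $\deg q\le K$, put
\[
\omega(x)=e^{-|x|^{1/2}}\big(1+|x|^2/K^2\big)^{-K},\qquad\|q\|_\omega=\sup_{\R^I}\omega|q|.
\]
Note that $|\log\omega(x)-\log\omega(x')|\le|x-x'|^{1/2}+|x-x'|$.

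\emph{Step 1: weighted polynomials.} If $|x|=rK$ with $r\ge1$, the Chebyshev bound on the line through $0$ and $x$ gives $|q(x)|\le(2r)^K2^Ke^{\sqrt K}\|q\|_\omega$. So $\omega(x)|q(x)|\le(4/r)^K\|q\|_\omega$, and the supremum is attained at a point with $|x|\le4K$.

Fix $x\in\R^I$ and a unit vector $v$. For real $t$, write $K^2+|x+tv|^2=|t-\alpha|^2$ with $\operatorname{Im}\alpha\le-K$. The function
\[
\omega(x)\,q(x+\zeta v)\,(1-\zeta/\alpha)^{-2K}\exp\big(-\sqrt{-2i\zeta}\,\big)
\]
is bounded and holomorphic in the upper half-plane. On the real axis its modulus is at most $\|q\|_\omega$. The maximum principle and complex conjugation give $\omega(x)|q(x+\zeta v)|\le2e^{3|\zeta|}\|q\|_\omega$ for all $\zeta\in\mathbb C$. By Cauchy's estimate, the Taylor term $q_k$ of degree $k\ge1$ at $x$ satisfies
\begin{equation}\label{e:taylor}
\omega(x)|q_k(h)|\le2(3e|h|/k)^k\|q\|_\omega.
\end{equation}
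In particular, $\omega|\nabla q|\le C\|q\|_\omega$.

\emph{Step 2: random points control the norm.} With probability $\varrho|B(0,5K)|/n$, give a firm a \emph{center} $\xi$ that is uniform on $B(0,5K)$. The constant $\varrho$ will depend only on $I$. Fix $L\ge\sqrt I$. For $z\in\mathbb Z^I$ with $|z|\le4K+\sqrt I$, put
\[
r_z=L+|z|^{1/4},\qquad B_z=B(z,r_z),\qquad D_z=\lceil48eIr_z\rceil.
\]
For large $n$ these balls lie in $B(0,5K)$. Call $z$ \emph{good} if the centers in $B_z$ meet every set $\{|\pi|\ge1\}$, $\deg\pi\le D_z$, that covers at least half of $B_z$.

The polynomials $\pi^2-1$ lie in a space of dimension at most $C(I)r_z^I$. The number of centers in $B_z$ is binomial with mean $\varrho|B_z|$. By the Chernoff bound and the VC bound above, we can fix $\varrho=\varrho(I)$ so that $z$ is good with probability at least $1-e^{-r_z}$. For large $L$, all $z$ are then good with probability at least $1-\epsilon/2$.

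On this event, let $\|q\|_\omega=1$, with the supremum attained at $x^*$. Let $z$ be a nearest lattice point, and let $\pi$ be the Taylor polynomial of $\omega(x^*)q$ at $x^*$ of degree $D_z$. Then $|\pi(x^*)|=1$. By \eqref{e:taylor}, the remainder on $B_z$ is at most $2\sum_{k>D_z}(8I)^{-k}\le\frac12(8I)^{-D_z}$. The Brudnyi--Ganzburg inequality and goodness give a center $\xi\in B_z$ with $\omega(x^*)|q(\xi)|\ge\frac12(8I)^{-D_z}$. Since $r_z\le C(L+|\xi|^{1/4})$,
\begin{equation}\label{e:norming}
\omega(\xi)|q(\xi)|\ge2\theta(\xi),\qquad\theta(\xi)=c_L\exp(-C_1|\xi|^{1/4}),
\end{equation}
where $0<c_L\le1$ and $C_1$ depends only on $I$.

A firm with center $\xi$ receives as its cell the cube centered at $\xi$ of side $c_2\theta(\xi)$. By the gradient bound, a small $c_2=c_2(I)$ ensures that \eqref{e:norming} implies $\omega(\xi)|q|\ge\theta(\xi)$ on the whole cell. Over unit distances $\theta$ changes by a factor at most $e^{C_1}$. So the mixture of cell densities is at most $C(I)\varrho/n$, whatever $L$ is. The rescaled density of the states is at least $cK^{-I}$. The marking therefore exists once $c_1$ is small, and $c_1$ does not depend on $L$ or $\epsilon$.

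\emph{Step 3: weights.} Write $\omega_i=\omega(\xi_i)$, $\theta_i=\theta(\xi_i)$ and $W_i=\omega_i/\theta_i$. For all positions in the cells, Step 2 gives $\|q\|_\omega^2\le\sum_iW_i^2q(x_i)^2$. Let $k$ be the reproducing kernel of the inner product on the right, on polynomials of degree at most $K$. By Step 1,
\[
|k(s,s')|+|\nabla_sk(s,s')|\le\frac{C}{\omega(s)\omega(s')}.
\]
The weights $\lambda_i=W_i^2k(x_i,y)$ satisfy \eqref{e:rep}. Differentiating the inverse Gram matrix gives
\[
\nabla_i\lambda_i=W_i^2\nabla_sk(x_i,y)-W_i^4\big[k(x_i,y)\nabla_sk(x_i,x_i)+k(x_i,x_i)\nabla_sk(x_i,y)\big].
\]
Thus $|\lambda_i|\le C\omega_i\theta_i^{-2}$ and $|\nabla_i\lambda_i|\le C\omega_i\theta_i^{-4}$. Also $E|\nabla\log\beta_i(x_i)|\le C/\theta_i$. So the left side of \eqref{e:cost} is at most $C\sum_i\omega_i\theta_i^{-4}$. The expectation of this sum over the labels is at most $\varrho\int e^{-|\xi|^{1/2}}\theta(\xi)^{-4}d\xi<\infty$. By Markov's inequality, the sum is bounded by a constant with probability at least $1-\epsilon/2$. Lemma \ref{l:move} applies. \qed

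\subsection{Proof of Proposition \ref{p:sharp}}

All measures below have bounded densities and compact supports, so their potentials are continuous on $\mathbb C$.

\medskip
\noindent\textbf{Proof of (a).} Scale down a measure from the definition of $c^*$. This gives $\gamma>0$ and $\nu\le(1-2\gamma)\mu$ such that $\nu(\Omega)>\limsup K_n/n$ and $0$ minimizes $\phi_\nu$. Let $f_\nu$ be its density. We verify Lemma \ref{l:move} with $\tau_n=n$.

\emph{Step 1: a potential with a strict minimum.} Let $r=\min(a,b)$. On $n\Omega$, define
\[
d\Lambda(s)=\big[f_\nu(s/n)+w(|s|)\big]ds,\qquad w(t)=\gamma\,(\min_\Omega f)\min(1,t^{-1/4})\,1_{\{t\le rn\}}.
\]
Its density is at most $(1-\gamma)f(s/n)$. Put $\Psi(x)=\int\log|1-x/s|\,d\Lambda(s)$. We claim that
\begin{equation}\label{e:psi}
\Psi(x)\ge c|x|^{3/4}-C\quad(x\in n\Omega),\qquad\Psi(y)\le C\quad(|y|\le1).
\end{equation}
The first part of $\Lambda$ contributes $n(\phi_\nu(x/n)-\phi_\nu(0))\ge0$ to $\Psi(x)$. Since $w$ is nonincreasing, the second part contributes
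\[
\int H(t,x)\,(-dw)(t),\qquad H(t,x)=\int_0^t\log|1-x^2/s^2|\,ds.
\]
For $x\ne0$, the last integrand is first positive and then negative, and its integral over $(0,\infty)$ is zero. Hence $H(t,x)=|x|H(t/|x|,1)>0$, and $\Psi\ge0$ on $\R$.

Let $\vartheta=r/(2a+2b)$. For $x\in n\Omega$ with $|x|\ge1/\vartheta$, the interval $[\vartheta|x|,2\vartheta|x|]$ has $(-dw)$-mass at least $c|x|^{-1/4}$, and $H(\cdot,x)\ge c|x|$ on it. This proves the first bound in \eqref{e:psi}. The second follows from
\[
\Psi(y)\le\Psi(y)+\Psi(-y)=\int\log|1-y^2/s^2|\,d\Lambda(s)\le C.
\]

\emph{Step 2: marking.} For small $\delta>0$, partition $n\Omega$ into cells, with $0$ as an endpoint, so that the cell containing $s$ has length comparable to $\delta(1+|s|)^{-2}$. Give the cell $\Gamma$ label probability $\Lambda(\Gamma)/n$, and choose $\beta\le1+\gamma$. Since $f$ is positive and uniformly continuous and $(1-\gamma)(1+\gamma)<1$, the marking exists for large $n$.

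Let $\Delta(s)$ be the distribution function of the signed measure $\sum_i\delta_{x_i}-\Lambda$, normalized at $0$, where the sum is over marked firms. For small $\delta$, large $A$ and large $n$, the following hold together with probability at least $1-\epsilon$ over the labels.
\begin{enumerate}
\item[(i)] At least $K_n$ firms are marked.
\item[(ii)] No two marked firms have equal or adjacent cells.
\item[(iii)] $|\Delta(s)|\le A(1+|s|)^{2/3}$ for all $s$ and all positions in the assigned cells.
\end{enumerate}
Property (i) follows from the law of large numbers. The expected number of pairs violating (ii) is at most $C\sum_\Gamma|\Gamma|^2\le C\delta$. For (iii), generate the labels as the cells of auxiliary points drawn from the subprobability $\Lambda/n$. By Bernstein's inequality, their discrepancy at an integer $j\ne0$ exceeds $A'|j|^{2/3}$ with probability at most $2\exp(-cA'|j|^{1/3})$, for $A'\ge1$. The sum over $j$ is small when $A'$ is large. Cells have length at most one and $\Lambda$ has bounded density, so monotonicity of the counting function gives (iii).

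\emph{Step 3: weights.} Constants may now depend on $A$ and $\delta$. Take the Lagrange weights
\[
\lambda_i=\prod_{j\ne i}\frac{y-x_j}{x_i-x_j}.
\]
They satisfy \eqref{e:rep} by (i). Fix $i$, and put $t=2+|x_i|$ and $k(s)=\log^+|x_i-s|-\log^+|y-s|$.

By (iii), at most $Ct^{2/3}$ marked firms lie within distance one of $x_i$. By (ii), all other marked firms are at distance at least $ct^{-2}$ from $x_i$. Therefore
\[
-\log|\lambda_i|\ge\sum_jk(x_j)-Ct^{2/3}\log t=\int k\,d\Lambda-\int k'\Delta\,ds-Ct^{2/3}\log t.
\]
Since $\Lambda$ has bounded density, $\int k\,d\Lambda=\Psi(x_i)-\Psi(y)+O(1)$. Almost everywhere,
\[
|k'(s)|\le\frac{2}{1+|s-x_i|}+\frac{2}{1+|s-y|},
\]
and $|k'(s)|\le Ct/s^2$ for $|s|\ge2t$. With (iii), this gives $\int|k'\Delta|\,ds\le Ct^{2/3}\log t$. Since $3/4>2/3$, \eqref{e:psi} now yields
\[
|\lambda_i|\le C\exp(-c|x_i|^{3/4})
\]
for all positions in the cells and all $|y|\le1$.

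As a function of $x_i$ on its cell $\Gamma_i$, $\lambda_i$ has constant sign and convex modulus. Its total variation there is thus at most $2\sup|\lambda_i|$. Hence the $i$th term of \eqref{e:cost} is at most $C\sup|\lambda_i|/|\Gamma_i|$. If $\Gamma_i$ is at distance $d_i$ from the origin, this is at most $C(1+d_i)^2\exp(-cd_i^{3/4})$. By (iii), at most $C(1+s)$ indices have $d_i\le s$. The sum is therefore bounded independently of $n$, which proves \eqref{e:cost}.

\medskip
\noindent\textbf{Proof of (b).} If $c^*=1$, apply Proposition \ref{p:in}(b). Otherwise, put $N=n+1$ and choose $m\in(c^*,1)$ such that $K_n\ge mN$ for large $n$.

\emph{Step 1: constrained equilibrium.} Following \citet{rak}, let $\nu$ maximize $\int\phi_\nu\,d\nu$ among measures $0\le\nu\le\mu$ of mass $m$. A maximizer exists because the densities form a weakly compact subset of $L^2(\Omega)$ and the logarithmic kernel is square integrable. Put $\nu'=\mu-\nu$ and $F=\min_{\supp\nu}\phi_\nu$.

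Moving a little mass from $\supp\nu$ to $\supp\nu'$ cannot raise the objective, so $\phi_\nu\le F$ on $\supp\nu'$. Also $\phi_\nu\ge F$ on $\R$, since $\phi_\nu$ is concave on the gaps of $\supp\nu$ and increases away from its convex hull. Because $m>c^*$, the origin does not minimize $\phi_\nu$. Thus
\begin{equation}\label{e:eq}
\phi_\nu\le F\ \text{ on }\supp\nu',\qquad\phi_\nu(0)>F.
\end{equation}

\emph{Step 2: typical markets have different moments.} Fix $0<\epsilon<(\phi_\nu(0)-F)/3$. For $x\in\Omega^N$ and $x'\in\Omega^n$, define monic polynomials of degree $N$ by
\[
P(z)=\prod_{i\le N}(z-x_i),\qquad\tilde P(z)=z\prod_{i\le n}(z-x'_i).
\]
Call $x$ typical if $N^{-1}\log|P|\le\phi_\mu+\epsilon$ on $\Omega$ and $N^{-1}\log|P(0)|\ge\phi_\mu(0)-\epsilon$. Call $x'$ typical if $N^{-1}\log|\tilde P|\le\phi_\mu+\epsilon$ on $\Omega$.

Both sets of typical profiles are compact and have probability tending to one. The lower bound at zero is the law of large numbers. For the upper bounds, apply the uniform law of large numbers to the equicontinuous family $\log\max(|z-\cdot|,h)$, $z\in\Omega$. Its means exceed $\phi_\mu(z)$ by at most $2h\sup f$, and $h$ can be taken small.

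Suppose that typical $x$ and $x'$ have the same moments. Let $Q=P-\tilde P$, so that $Q(0)=P(0)\ne0$. Newton's identities give $\deg Q\le N-K_n\le(1-m)N$. Since $\nu'$ has mass $1-m$, the function $u=N^{-1}\log|Q|-\phi_{\nu'}$ is bounded above near infinity. It is subharmonic off $\supp\nu'$. On $\supp\nu'$, \eqref{e:eq} gives $u\le F+\epsilon+N^{-1}\log2$. By the maximum principle, the same bound holds at $0$. But $u(0)\ge\phi_\nu(0)-\epsilon$, a contradiction for large $n$. The two typical sets therefore have disjoint images under the moment map, which proves (b).

\medskip
\noindent\textbf{Proof of (c).} Since $H\ge0$, a small multiple of Lebesgue measure on $[-r,r]$ is admissible in the definition of $c^*$. So $c^*>0$. If $0$ minimizes $\phi_\mu$, then $\mu$ is admissible and $c^*=1$. Conversely, if admissible measures $\nu_j$ have masses tending to one, then $\phi_{\nu_j}\to\phi_\mu$ pointwise, so $0$ minimizes $\phi_\mu$.

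Finally, $\phi_\mu$ increases away from $\Omega$. For small $h>0$,
\[
\phi_\mu(b-h)-\phi_\mu(b)=\int\log\Big|1-\frac{h}{b-s}\Big|f(s)\,ds\le Ch-ch\log(1/h)<0,
\]
and similarly at $-a$. So the minimum is attained in the interior.

\medskip
\noindent\textbf{Proof of (d).} An affine change of coordinate alters each potential by a constant. We may therefore compute on $[-1,1]$, with the origin at $x_0=(a-b)/(a+b)$. Let $\alpha_t$ be the arcsine law on $[-t,t]$. Its potential is constant on $[-t,t]$ and strictly larger outside. For $0\le s<1$, set
\[
\nu_s=\int_s^1\alpha_t\,\frac{t\,dt}{\sqrt{1-t^2}}.
\]
Since $\int_{|x|}^1t\,dt/\big(\pi\sqrt{(t^2-x^2)(1-t^2)}\big)=\frac12$, we have $\nu_0=\mu$. The measure $\nu_s\le\mu$ has mass $\sqrt{1-s^2}$. Its potential is minimized exactly on $[-s,s]$, which contains the support of $\mu-\nu_s$.

Taking $s=|x_0|$ gives $c^*\ge\sqrt{1-x_0^2}$, and this settles the case $x_0=0$. For $0<s<|x_0|$, the measure $\nu_s$ satisfies \eqref{e:eq}. By Step 2 of (b), degrees with $\liminf K_n/n>\sqrt{1-s^2}$ are revealing. Part (a) then forces $c^*\le\sqrt{1-s^2}$. Letting $s\uparrow|x_0|$ gives $c^*=\sqrt{1-x_0^2}=2\sqrt{ab}/(a+b)$. \qed

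\subsection{Proof of Corollary \ref{c:entry}}

The first case follows from Proposition \ref{p:out}. In the other two, we proved \eqref{e:shift} for markets of $m$ firms with degrees $\lfloor m^{1/(2I)}\rfloor$ and $\lfloor c_1m^{1/I}\rfloor$, respectively. Choose $m=m_n\to\infty$ with $m=o(n)$ so that this degree is at least $K_n$.

Dropping moments and adding independent firms cannot increase total variation distance. So \eqref{e:shift} holds for $S_n$ in the units $\tau_m$. Define $Y$ and $N$ in these units as in Lemma \ref{l:move}. Then $\tv(S_n,S_n+\eta(Y))\le2\epsilon$, and now $EN\to\infty$. By \eqref{e:palm},
\[
\tv(S_n+\eta(Y),S_{n+1})\le E|N/EN-1|\le(EN)^{-1/2}\to0.
\]
Since $\epsilon$ is arbitrary, the corollary follows. \qed

\end{document}
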